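\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbf{R}}

\begin{document}
\title{Standardizing frames via a separating hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standardization, used by Chen and Hung in phase retrieval, turns a
measurement matrix into a matrix with orthonormal columns and rows of equal
norm. Their theorem asserts that the required row scaling exists and is
unique when the rows are in general position. In this paper, the theorem is
proved without fixed points, iterations, determinants or derivatives.
Existence follows from one separating hyperplane and two trace counts, and
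uniqueness from one rank count. For Gaussian matrices, we also give a short
proof of their estimate for the singular vector initialization.
\end{abstract}

\section{Introduction}
Phase retrieval, a problem from optics and crystallography, asks for a signal
$x_0\in\R^n$ given only the magnitudes $b=|Ax_0|$. Here $A\in\R^{N\times n}$
is a known matrix with sensing vectors $a_1,\ldots,a_N$ as its rows. No
information is lost by rescaling the measurements or changing the coordinates
of the signal. Indeed, if
\[
D^{-1/2}A=QB
\]
with $D$ positive diagonal and $B$ nonsingular, then $D^{-1/2}b=|Q(Bx_0)|$.
Chen and Hung~\cite[Theorem 2.13]{CH} show that, for rows in general
position, there is essentially one choice of $D$ for which $Q$ has
orthonormal columns and rows of equal norm. They argue by Brouwer's theorem
for existence, and by the convergence of an iteration for uniqueness.

The same result is known in several other fields. Tyler~\cite{Tyler} obtained
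it for his estimator of scatter, by analyzing a fixed-point iteration.
Forster~\cite{Forster} proved existence by a compactness argument, together
with a step that raises a least eigenvalue or lowers its multiplicity. The
shortest earlier route that we know is that of Barthe~\cite{Barthe}, presented
in detail in~\cite{AKS}. It minimizes
\[
\log\det\Big(\sum_i e^{t_i}a_ia_i^\top\Big)-\frac nN\sum_i t_i,
\qquad t\in\R^N.
\]
One expands the determinant by the Cauchy--Binet formula, proves that the
infimum is attained, and differentiates. Uniqueness then comes from strict
convexity modulo constant vectors. Each of these existence proofs has to keep
a sequence of scalings from degenerating.

Soloveychik and Wiesel~\cite{SW} and Diakonikolas, Kane and
Tzamos~\cite[Section 2]{DKT} observed that the scaling can be computed from
the linear matrix inequalities~\eqref{LMI} below. In~\cite{DKT}, a trace count
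leads from these inequalities back to an approximately standardized frame.
These two works are the closest to ours. Both use the existence theorem as an
input, in order to know that the inequalities have a solution.

In this paper, we reverse that implication. Once zero weights are allowed,
the inequalities are solvable for \emph{every} matrix, because a separating
hyperplane would give $n>n$. General position then makes the weights positive
and the inequalities tight, in a single line. Thus there is no function to
minimize and no degeneration to control. To our knowledge, this derivation of
the theorem is new.

In section 2, we prove the standardization theorem. In section 3, which is
independent, we shorten the proof of the other principal result
of~\cite{CH}, the error estimate for Gaussian matrices.

\subsection{Notation}
We write $X\preceq Y$ when $Y-X$ is positive semidefinite. The symbol
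$\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, and $e_j$ for the $j$-th coordinate vector. Set
\[
c:=\frac nN,\qquad M(w):=\sum_{j=1}^N w_ja_ja_j^\top,\qquad
\Delta:=\Big\{w\in\R^N: w_j\ge0,\ \sum_jw_j=1\Big\}.
\]
As in~\cite{CH}, the \emph{rank* condition} means that $N>n$ and that every
$n$ rows of $A$ are linearly independent. In that case any $k$ rows span a
space of dimension $\min(n,k)$.

\subsection{Standardized frames}
A matrix $Q$ is \emph{standardized} if $Q^\top Q=I_n$. We recall
from~\cite[Theorem 1.8]{CH} why this matters. Let $b=|Qx_0|$ with $x_0\ne0$.
Every $X\succeq0$ with $(QXQ^\top)_{i,i}=b_i^2$ for all $i$ has trace
$\|b\|^2$. Its leading eigenvalue is therefore at most $\|b\|^2$, with
equality exactly when $X$ has rank one. Hence maximizing the leading
eigenvalue recovers $x_0x_0^\top$ whenever $b$ determines $x_0$ up to a phase.
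The further requirement of equal row norms is motivated by the experiments
in~\cite[Section 3.1]{CH}.

\section{Standardization with equal row norms}

\begin{thm}\label{Main}
Let $A\in\R^{N\times n}$ satisfy the rank* condition. Then there are a
positive diagonal matrix $D$, a matrix $Q\in\R^{N\times n}$ and a nonsingular
matrix $B\in\R^{n\times n}$ such that
\begin{equation}\label{Std}
D^{-1/2}A=QB,\qquad Q^\top Q=I_n,\qquad
(QQ^\top)_{i,i}=n/N\ \textrm{ for all } i.
\end{equation}
The matrix $D$ is unique up to a positive scalar factor. In particular, it is
unique under the normalization $\|D^{-1/2}A\|_F^2=N$.
\end{thm}

Some normalization is necessary, since $B$ can absorb a scalar. The one above
is that of the appendix of~\cite{CH}. The columns of $Q$ form an orthonormal
basis of the range of $D^{-1/2}A$, so the theorem also determines $Q$ up to an
orthogonal factor on the right.

We use two textbook facts.
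\begin{itemize}
\item If a compact convex set and a closed convex cone in a Euclidean space
are disjoint, then some linear functional is negative on the set and
nonnegative on the cone.
\item If $M\preceq M'$ are positive definite, then $(M')^{-1}\preceq M^{-1}$.
\end{itemize}

\subsection{Existence}
The first step needs no assumption on $A$.

\begin{prop}\label{Feasible}
For any $a_1,\ldots,a_N\in\R^n$, there is $w\in\Delta$ such that
\begin{equation}\label{LMI}
w_ia_ia_i^\top\preceq c\,M(w)\qquad\textrm{for } i=1,\ldots,N.
\end{equation}
\end{prop}

\begin{proof}
The symmetric matrices $L_i(w):=M(w)-c^{-1}w_ia_ia_i^\top$ depend linearly on
$w$. If the claim fails, then the polytope
$\{(L_1(w),\ldots,L_N(w)):w\in\Delta\}$ misses the cone of $N$-tuples of
positive semidefinite matrices. Separation gives $Y_1,\ldots,Y_N\succeq0$ with
$\sum_i\tr(Y_iL_i(w))<0$ for all $w\in\Delta$. At the vertex $w=e_j$ this reads
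\begin{equation}\label{Dual}
a_j^\top Y_ja_j>c\,a_j^\top Ya_j,\qquad\textrm{where } Y:=Y_1+\cdots+Y_N.
\end{equation}
These $N$ inequalities are strict, so we may add a small positive multiple of
$I_n$ to each $Y_j$ and assume that $Y$ is invertible. By~\eqref{Dual}, the
positive semidefinite matrix $Z_j:=Y^{-1/2}Y_jY^{-1/2}$ has Rayleigh quotient
greater than $c$ at $Y^{1/2}a_j$. Hence $\tr Z_j>c$. But $\sum_jZ_j=I_n$, so
\[
n=\sum_{j=1}^N\tr Z_j>Nc=n,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of existence in Theorem~\ref{Main}]
Take $w$ from Prop.~\ref{Feasible}, and let $s\ge1$ be the number of its
positive entries. Let $W:=\diag(w)$, and let $P$ be the orthogonal projector
onto the range of $W^{1/2}A$. By the rank* condition, $P$ has rank
$\min(n,s)$.

Eq.~\eqref{LMI} says that $y_i^2\le c\|y\|^2$ for every vector $y=W^{1/2}Ax$
in this range. For $y=Pe_i$ we have $y_i=\|y\|^2=P_{i,i}$, and thus
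$P_{i,i}\le c$. Also, $P_{i,i}=0$ when $w_i=0$. Therefore
\begin{equation}\label{Count}
\min(n,s)=\tr P\le cs\le cN=n.
\end{equation}
Since $cs<s$, the left side is not $s$. So it is $n$, and equality holds
throughout. This means that $s=N$ and $P_{i,i}=c$ for all $i$. Put $D:=W^{-1}$
and take the QR factorization $D^{-1/2}A=QB$. Then $B$ is nonsingular and
$QQ^\top=P$, which gives~\eqref{Std}.
\end{proof}

\subsection{Uniqueness}
Suppose that $D$ satisfies~\eqref{Std}, and put $w_i:=1/D_{i,i}$. Then
$M(w)=B^\top B$, and the $i$-th row of $Q$ is $w_i^{1/2}a_i^\top B^{-1}$. Hence
\begin{equation}\label{EqW}
w_i\,a_i^\top M(w)^{-1}a_i=c\qquad\textrm{for all } i.
\end{equation}
These equations are unchanged when $w$ is multiplied by a positive scalar.

\begin{proof}[Proof of uniqueness in Theorem~\ref{Main}]
Let $w,w'$ be positive solutions of~\eqref{EqW}. Rescale $w'$ so that
$\min_i w'_i/w_i=1$, and let $k\ge1$ be the number of indices with $w'_i=w_i$.
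Since $M(w)\preceq M(w')$, the matrix
\[
G:=M(w)^{-1}-M(w')^{-1}=M(w)^{-1}\,M(w'-w)\,M(w')^{-1}
\]
is positive semidefinite. Its rank is that of $M(w'-w)$, namely $\min(n,N-k)$.
For each of the $k$ indices with $w'_i=w_i$, Eq.~\eqref{EqW} gives
$a_i^\top Ga_i=0$, and so $Ga_i=0$. Adding nullity and rank, we get
\[
\min(n,k)+\min(n,N-k)\le n.
\]
If $k<N$, then both terms are positive, so both are less than $n$, and the
inequality becomes $N\le n$. This is false. Hence $k=N$, i.e., $w'=w$.
\end{proof}

This completes the proof of Theorem~\ref{Main}.

\begin{rem}[Related arguments]
The impossibility of~\eqref{Dual} is a form of a familiar bound in quantum
information: no measurement identifies each of $N$ states in dimension $n$
with probability above $n/N$; see Nayak~\cite{Nayak}. Rescaling one solution
until it touches another is the usual device of Perron--Frobenius theory.
Tyler~\cite{Tyler} compares two scatter matrices in a similar way.
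\end{rem}

\begin{rem}[Extensions]
The proof holds for complex matrices, with $\top$ read as the conjugate
transpose. It also gives any prescribed squared row norms $c_i\in(0,1)$ with
$\sum_ic_i=n$: use $c_i$ for the $i$-th row, and replace $cs$
in~\eqref{Count} by $\sum_{w_i>0}c_i$.

For existence, it is enough that the rows are nonzero and that every subspace
$V$ with $0<\dim V<n$ contains fewer than $(N/n)\dim V$ of them. Indeed, the
span $V$ of the $s$ rows of positive weight satisfies $\dim V=\tr P\le cs$.
Thus $V=\R^n$, and again $n=\tr P\le cs\le n$.
\end{rem}

\section{Initialization via singular vectors}
Let $n\ge2$ and fix a unit vector $x_0\in\R^n$. Let $I$ index the $N_I$
smallest entries of $b=|Ax_0|$, and let $A_I$ and $b_I$ consist of the
corresponding rows and entries. The initialization proposed in~\cite{CH} is a
unit vector $x_{min}$ minimizing $\|A_Ix\|$.

\subsection{The Gaussian case}
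The following is~\cite[Prop.~2.7]{CH} with explicit constants. The proof keeps
the plan of~\cite{CH} and of its complex counterpart~\cite{CFL}, which is to
compare $\|b_I\|$ with the least singular value of a Gaussian block. Those
papers bound $\|b_I\|$ through sample quantiles, truncated moments and the
concentration of truncated sums. Here one binomial tail is enough.

As they do, we quote the bound of Davidson and
Szarek~\cite[Theorem II.13]{DS}. If $H$ is an $m\times k$ matrix of
independent standard normal entries, $m\ge k$ and $t>0$, then
\begin{equation}\label{Wishart}
\mathbb{P}\big(\sigma_{min}(H)<\sqrt m-\sqrt k-t\big)\le e^{-t^2/2}.
\end{equation}

\begin{prop}\label{Null}
Let $A$ have independent standard normal entries. Suppose that $t>0$ and
$\sqrt{N_I}>\sqrt{n-1}+t$. Then, with probability at least $1-2e^{-t^2/2}$,
\[
\|x_{min}x_{min}^\top-x_0x_0^\top\|\le
\frac{4N_I}{N}\Big(1-\frac{\sqrt{n-1}+t}{\sqrt{N_I}}\Big)^{-1}.
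\]
\end{prop}

\begin{proof}
Write $m:=N_I$ and $\tau:=4m/N$. The left side equals $\|y\|\le1$, where $y$
is the component of $x_0$ orthogonal to $x_{min}$. So we may assume $\tau<1$.
By rotation invariance, we may also assume $x_0=e_1$.

Let $\mu_2$ be the second smallest singular value of $A_I$, and let $H$ be
$A_I$ without its first column. Expanding $x_0$ in right singular vectors of
$A_I$, and then using interlacing, we get
\[
\|b_I\|=\|A_Ix_0\|\ge\mu_2\|y\|\ge\sigma_{min}(H)\,\|y\|.
\]
The set $I$ depends only on the first column of $A$, so~\eqref{Wishart}
applies to $H$ with $k=n-1$. It remains to show that $\|b_I\|\le\tau\sqrt m$
except with probability $e^{-t^2/2}$.

This inequality holds whenever the number $K$ of indices with $b_i\le\tau$ is
at least $m$. The variable $K$ is binomial. Since the density of $b_i$
decreases on $[0,\infty)$, the success probability satisfies
$p\ge\tau\,\mathbb{P}(b_i\le1)\ge2\tau/3$. By Markov's inequality,
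\[
\mathbb{P}(K<m)\le2^m\,\mathbb{E}[2^{-K}]=2^m(1-p/2)^N
\le(2e^{-4/3})^m\le e^{-m/2}\le e^{-t^2/2}.\qedhere
\]
\end{proof}

When the ratios $N_I/N$ and $n/N_I<1$ are fixed, take
$t=(\sqrt{N_I}-\sqrt n)/2$. The error is then at most
$8(1-\sqrt{n/N_I})^{-1}N_I/N$, except with probability exponentially small
in $N$.

\subsection{Conclusions}
In terms of the weights $w_i=1/D_{i,i}$, standardization is a convex
feasibility problem on the closed simplex, and a trace count on the dual side
shows that it is always feasible. The rank* condition enters only afterwards,
through the dimension $\min(n,k)$ of the span of $k$ rows. This one formula
makes the weights positive, the row norms equal, and the solution unique.

\begin{thebibliography}{99}
\bibitem{AKS} S.~Artstein-Avidan, H.~Kaplan and M.~Sharir.
On radial isotropic position: theory and algorithms.
arXiv:2005.04918, 2020.

\bibitem{Barthe} F.~Barthe.
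On a reverse form of the Brascamp--Lieb inequality.
\emph{Invent. Math.}, 134:335--361, 1998.

\bibitem{CFL} P.~Chen, A.~Fannjiang and G.-R.~Liu.
Phase retrieval by linear algebra.
arXiv:1607.07484, 2016.

\bibitem{CH} P.~Chen and H.~Hung.
Recovering rank-one matrices via rank-$r$ matrices relaxation.
arXiv:1405.1483, 2014.

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, pages 317--366.
North-Holland, 2001.

\bibitem{DKT} I.~Diakonikolas, D.~M.~Kane and C.~Tzamos.
Forster decomposition and learning halfspaces with noise.
arXiv:2107.05582, 2021.

\bibitem{Forster} J.~Forster.
A linear lower bound on the unbounded error probabilistic communication
complexity.
\emph{J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem{Nayak} A.~Nayak.
Optimal lower bounds for quantum automata and random access codes.
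In \emph{Proc. 40th IEEE FOCS}, pages 369--376, 1999.

\bibitem{SW} I.~Soloveychik and A.~Wiesel.
Tyler's covariance matrix estimator in elliptical models with convex
structure.
arXiv:1404.1935, 2014.

\bibitem{Tyler} D.~E.~Tyler.
A distribution-free $M$-estimator of multivariate scatter.
\emph{Ann. Statist.}, 15:234--251, 1987.
\end{thebibliography}

\end{document}
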